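# Sharp convergence rates of multigrid solvers for non-conforming multi-patch Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Isogeometric Analysis, patches with non-matching spline spaces are commonly coupled by the symmetric interior penalty method. For splines of degree $p$, multigrid convergence is known in two dimensions under full elliptic regularity, provided that the number of smoothing steps on level $\ell$ out of $L$ exceeds a multiple of $2^{L-\ell}(1+L-\ell)^2p(\log p)^4$. We prove that the same W-cycle converges with one smoothing step per level, uniformly in the grid size and the number of patches, without regularity assumptions, and in two and three dimensions. In two dimensions, $O(p)$ steps make the rate independent of the degree, and this order is optimal. We then construct a smoother for which a single step gives a rate independent of the degree as well. For the V-cycle with this smoother, we show that the condition number is $O(h^{-1/(2p+3)})$ and that the exponent is sharp.

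## 1. Introduction

Isogeometric Analysis (IgA) [8] discretizes boundary value problems with splines. Splines of maximum smoothness give high-order accuracy with about one unknown per element, so one wants solvers that are insensitive to both the grid size $h$ and the degree $p$. Realistic domains consist of several patches. If their spline spaces do not match, the patches can be coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method, see [3, 10, 16].

For one patch, Hofreither and Takacs [7] obtained a robust multigrid method by means of the subspace corrected mass smoother. Takacs extended it to conforming multi-patch discretizations in [15] and to SIPG discretizations in [17]. Theorem 4 of [17] is, to our knowledge, the best multigrid result in the latter setting. It is restricted to two dimensions, needs full elliptic regularity, and asks for a number of smoothing steps that more than doubles with each coarsening. The growth comes from using the fine-level penalty on all levels; see [6, 2] for related finite element results. The experiments in [17] need just one step, and the gap was left open. Among domain decomposition methods, the IETI-DP solver of [14] has a condition number bound of order $p(1+\log p+\log h^{-1})^2$ in two dimensions. The bound for the inexact variant [11] is not explicit in $p$.

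Let $q$ be the convergence rate in the energy norm, $\kappa:=1/(1-q)$, and $\nu$ the number of smoothing steps. Without any regularity assumption and for dimensions $d\in\{2,3\}$, we prove the following.

- The W-cycle of [17] satisfies $\kappa\lesssim1+p^{d-1}/\nu$ for every $\nu\ge1$.
- For that smoother, $\kappa\gtrsim p/\nu$ can occur. So the bound is sharp for $d=2$, although the experiments in [17], where $p\le8$, suggest robustness in $p$.
- With a new smoother and $\nu=1$, the W-cycle satisfies $\kappa\lesssim1$. On the finest level, the smoother costs $O(p)$ operations per unknown.
- The V-cycle with the new smoother satisfies $\kappa\lesssim h^{-1/(2p+3)}$. Neither smoother achieves a smaller exponent in general.

The main obstacle is that non-matching trace spaces may share only polynomials, so there is no useful conforming subspace. We work instead with continuous functions that are cosine polynomials on each patch. Their spline approximations have jumps that are exponentially small in $p$, which offsets the penalty. This rests on the error estimate of Sande, Manni and Speleers [12], who also used it to approximate trigonometric functions. We further use the regularity-free multigrid theory of [5, 20, 19], nodal averaging as in [9], and a logarithmic cut-off of the kind familiar from substructuring [4]. The new smoother combines ideas from [7, 13] with a Chebyshev iteration, cf. [1].

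Sections 2 and 3 introduce the discretization. Section 4 treats the smoother of [17], Section 5 the new smoother, and Section 6 the V-cycle. Section 7 concludes. The proofs are collected in the Appendix.

## 2. Model problem and multi-patch spline spaces

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and $f\in L_2(\Omega)$. We seek $u\in H^1_0(\Omega)$ with
$$(\nabla u,\nabla v)_{L_2(\Omega)}=(f,v)_{L_2(\Omega)}\qquad\text{for all }v\in H^1_0(\Omega).\tag{1}$$
The domain is decomposed into non-overlapping patches $\Omega_k=G_k(\widehat\Omega)$, $k=1,\dots,K$, where $\widehat\Omega=(0,1)^d$ and each $G_k$ is a homeomorphism of the closures.

The interior, the edges, the vertices and (for $d=3$) the faces of $\widehat\Omega$ or of a patch are called *pieces*. We write $c=c(F)$ for the codimension of a piece $F$. Pieces with $c=1$ are *sides*, and a side shared by two patches is an *interface*. The setting is that of [17]; $C_0\geq1$ is a fixed constant.

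**Assumption 1.** The closures of two patches are disjoint or intersect in the closure of one common piece. On each interface, the two parameterizations agree up to an isometry between the corresponding sides of $\widehat\Omega$. No point lies in the closure of more than $C_0$ patches.

**Assumption 2.** The $L_\infty$-norms of $\nabla G_k$, $(\nabla G_k)^{-1}$ and $\nabla^2G_k$ are at most $C_0$.

Since $\Omega$ is Lipschitz, the patches around a point $x$ are connected through interfaces that contain $x$. If $x\in\partial\Omega$, one of these patches has a side in $\partial\Omega$ that contains $x$.

For each patch and each coordinate direction, we fix a univariate spline space of maximum smoothness. The levels $\ell=0,\dots,L$, with $L\ge1$, are generated by bisecting all knot spans.

**Assumption 3.** All degrees lie in $[p,C_0p]$, where $p\ge2$. All knot spans on level $\ell$ have lengths in $[h_\ell/C_0,h_\ell]$, where $h_\ell=2^{-\ell}h_0$ and $h_0\le1$.

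Neither knots nor degrees have to match across interfaces. With $v_k:=v\circ G_k$, we define
$$V_\ell:=\{v\in L_2(\Omega):\ \text{each }v_k\text{ is a tensor-product spline of level }\ell,\ v|_{\partial\Omega}=0\}.\tag{2}$$
We put $N_\ell:=\dim V_\ell$ and identify functions with their B-spline coefficient vectors.

Unless stated otherwise, norms are taken on the parameter domain and summed over the patches:
$$\|v\|^2:=\sum_k\|v_k\|^2_{L_2(\widehat\Omega)},\quad |v|_r^2:=\sum_k|v_k|^2_{H^r(\widehat\Omega)},\quad\|v\|_F^2:=\sum_k\|v_k\|^2_{L_2(F)},\quad\|v\|_\partial^2:=\sum_{c(F)=1}\|v\|_F^2.$$
At a vertex, $\|\cdot\|_{L_2(F)}$ is the absolute value. The gradient along $F$ is $\nabla_F$.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$, $C_0$ and the penalty parameter $\sigma$ introduced below. We write $a\eqsim b$ if $a\lesssim b\lesssim a$. In particular, the constants do not depend on $p$, $h_0$, $L$ or $K$.

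We use the standard trace inequalities
$$\|v\|_\partial^2\lesssim h|v|_1^2+h^{-1}\|v\|^2\qquad(0<h\le1),\tag{3}$$
$$\|v\|_{F'}^2\lesssim p^2h_\ell^{-1}\|v\|_F^2\qquad(F'\subset\partial F,\ c(F')=c(F)+1).\tag{4}$$
The second holds for functions in $V_\ell$ and for their first derivatives.

## 3. The SIPG discretization

On an interface $I$, let $\mathbf n$ be a unit normal, $[v]$ the jump oriented accordingly, and $\{v\}$ the average. With $\rho:=\sigma p^2/h_L$, the SIPG form is
$$\begin{aligned}(u,v)_A&:=\sum_k(\nabla u,\nabla v)_{L_2(\Omega_k)}+\rho\sum_I([u],[v])_{L_2(I)}-(u,v)_B-(v,u)_B,\\(u,v)_B&:=\sum_I([u],\{\nabla v\}\cdot\mathbf n)_{L_2(I)}.\end{aligned}\tag{5}$$
The discrete problem is to find $u\in V_L$ with $(u,v)_A=(f,v)_{L_2(\Omega)}$ for all $v\in V_L$. As in [17], the same form is used on all levels. Its matrix on $V_\ell$ is $A_\ell$.

Let $\|[v]\|$ be the $L_2$-norm of the jumps over all interfaces, measured on the parameter domain, and set
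$$\|v\|_Q^2:=|v|_1^2+\rho\|[v]\|^2,\qquad\|v\|_{X_\ell}^2:=\|v\|_Q^2+h_\ell^{-2}\|v\|^2.$$
By (4) and Young's inequality, there is $\sigma_0\ge1$, depending only on $d$ and $C_0$, such that for $\sigma\ge\sigma_0$
$$\|v\|_A\eqsim\|v\|_Q\qquad\text{for all }v\in V_L.\tag{6}$$
We fix such a $\sigma$.

## 4. Multigrid with subspace corrected mass smoother

A smoothing step on level $\ell$ is $u\leftarrow u+L_\ell^{-1}(f-A_\ell u)$, with $L_\ell$ symmetric and positive definite. A cycle consists of $\nu_\ell\ge1$ smoothing steps, $\mu$ recursive coarse-grid corrections, and $\nu_\ell$ further smoothing steps. Level $0$ is solved exactly. The choice $\mu=1$ is the V-cycle, and $\mu=2$ is the W-cycle.

Let $R_{\ell-1}$ be the $A$-orthogonal projection onto $V_{\ell-1}$. The iteration matrices are $E_0=0$ and
$$E_\ell=S_\ell\,(I-R_{\ell-1}+E_{\ell-1}^\mu R_{\ell-1})\,S_\ell,\qquad S_\ell:=(I-L_\ell^{-1}A_\ell)^{\nu_\ell}.\tag{7}$$
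We set $q:=\|E_L\|_A$, $\kappa:=1/(1-q)$ and $\nu:=\min_\ell\nu_\ell$. The number $\kappa$ also bounds the condition number when a cycle is used as a preconditioner.

The smoother of [17] assigns each B-spline to the piece $T$ that contains its Greville point. B-splines of different patches that belong to the same geometric piece form one group. With the embeddings $P_{\ell,T}$ of these groups and a damping parameter $\tau$, the smoother is
$$L_\ell^{-1}:=\tau\sum_TP_{\ell,T}L_{\ell,T}^{-1}P_{\ell,T}^\top.\tag{8}$$
For pieces of positive codimension, $L_{\ell,T}:=P_{\ell,T}^\top A_\ell P_{\ell,T}$.

For patch interiors, $L_{\ell,T}$ is the subspace corrected mass smoother with scaling parameter $\delta^{-1}h_\ell^{-2}$. Like [17], we use only the following property of it, which holds for $\delta\le\delta^*$ with some constant $\delta^*\le1$:
$$\|v\|_Q^2\lesssim\|v\|_{L_{\ell,T}}^2\lesssim\delta^{-1}\|v\|_{X_\ell}^2\qquad\text{for all }v\text{ in the span of the group }T.\tag{9}$$
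See [7, Sections 4.1 and 4.2] and [15, Section 4.1], where uniform knots are considered. Any local smoother satisfying (9) is admissible below. Exact solvers are one example. The construction of $D_\ell$ in Section 5, applied to the interior B-splines, gives another for all knot vectors allowed by Assumption 3.

For $d=2$ and under full elliptic regularity, [17, Theorem 4] states that the W-cycle satisfies $q\le\max_\ell\nu_\ell^*/\nu_\ell$ if
$$\nu_\ell>\nu_\ell^*:=C\,2^{L-\ell}(1+L-\ell)^2\,\frac{p(\log p)^4}{\tau\delta}.\tag{10}$$
Our first result removes all three restrictions.

**Theorem 4.** *Let $d\in\{2,3\}$, let Assumptions 1–3 hold, and consider the smoother (8) with (9). There are constants $\tau^*\in(0,1]$ and $\theta$, independent of $p$, $h_0$, $L$ and $K$, such that for all $\tau\in(0,\tau^*]$, $\delta\in(0,\delta^*]$ and $\nu_\ell\ge1$, the W-cycle converges with*
$$\frac1{1-q}\le\theta\Big(1+\frac{p^{d-1}}{\tau\delta\nu}\Big).$$

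This covers domains with re-entrant corners, such as the L-shaped domain and the Fichera corner. The bound does not give $q\to0$ as $\nu\to\infty$. Under full regularity, that decay is recovered without the level-dependent factor in (10).

**Corollary 5.** *If the assumptions of [17, Theorem 4] hold in addition, then $q\le Cp(\log p)^4/(\tau\delta\nu)$. The constant $C$ may also depend on the regularity constant.*

This corollary is the only result below that uses the convergence analysis of [17]. Next, we show that the factor $p$ is a property of the smoother.

**Theorem 6.** *In the setting of Theorem 4, suppose that $4C_0ph_L<1$ and that the tangential spline spaces agree on at least one interface. Then the V-cycle and the W-cycle both satisfy*
$$\frac1{1-q}\gtrsim\frac p{\tau\nu_L}.$$

Thus, for $d=2$ and fixed $\tau$ and $\delta$, a number of smoothing steps of order $p$ is sufficient, and in general necessary, for a rate independent of $p$.

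## 5. Multigrid with a degree-robust smoother

The factor $p$ arises from separating the boundary B-splines of a patch from its interior ones. The following smoother avoids this.

Consider one univariate spline space, with Dirichlet conditions at the end points that correspond to sides in $\partial\Omega$. Let $\mathsf M$ and $\mathsf K$ be its mass and stiffness matrices, and put $\Lambda:=12C_0^2h_\ell^{-2}$. Let $\widetilde{\mathsf K}$ arise from $\mathsf K$ by replacing each eigenvalue $\lambda$ of the pencil $(\mathsf K,\mathsf M)$ by $\max\{\lambda,\Lambda\}$. We define the block-diagonal matrix $D_\ell$ by the patch blocks
$$\widetilde{\mathsf K}\otimes\mathsf M\otimes\dots\otimes\mathsf M+\dots+\mathsf M\otimes\dots\otimes\mathsf M\otimes\widetilde{\mathsf K}.$$
The dependence on the direction is suppressed in the notation.

Only $r=O(p)$ eigenvalues $\lambda_1,\dots,\lambda_r$ exceed $\Lambda$, as shown in the Appendix. Let $\mathsf u_1,\dots,\mathsf u_r$ be the corresponding $\mathsf M$-orthonormal eigenvectors. With $Z_i:=\mathsf u_i\mathsf u_i^\top$, $Z_0:=\mathsf M^{-1}-\sum_{i=1}^rZ_i$ and $\lambda_0:=\Lambda$, the inverse of a block is
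$$\sum_{i_1,\dots,i_d\ge0}(\lambda_{i_1}+\dots+\lambda_{i_d})^{-1}\,Z_{i_1}\otimes\dots\otimes Z_{i_d}.\tag{11}$$

Let $J_\ell$ be the matrix of $\|[\cdot]\|^2$, and set
$$Y_\ell:=D_\ell+\rho J_\ell,\qquad\beta_\ell:=1+6\rho h_\ell,\qquad m_\ell:=\lceil\beta_\ell^{1/2}\rceil.$$
With the Chebyshev polynomial $\mathrm T_{m_\ell}$, define a polynomial $\phi_\ell$ and the smoother by
$$1-t\phi_\ell(t)=\frac{\mathrm T_{m_\ell}\big(\frac{\beta_\ell+1-2t}{\beta_\ell-1}\big)}{\mathrm T_{m_\ell}\big(\frac{\beta_\ell+1}{\beta_\ell-1}\big)},\qquad L_\ell^{-1}:=\tau\,\phi_\ell(D_\ell^{-1}Y_\ell)D_\ell^{-1}.\tag{12}$$
Applying it amounts to $m_\ell$ Chebyshev steps for $Y_\ell$. These steps do not involve $A_\ell$ and can be carried out on the patch boundaries alone.

**Theorem 7.** *Let $d\in\{2,3\}$ and let Assumptions 1–3 hold. There are constants $\tau^*\in(0,1]$ and $\theta$, independent of $p$, $h_0$, $L$ and $K$, such that for all $\tau\in(0,\tau^*]$ and $\nu_\ell\ge1$, the W-cycle with the smoother (12) converges with*
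$$\frac1{1-q}\le\theta\Big(1+\frac1{\tau\nu}\Big).$$
*After setup, one application of $L_\ell^{-1}$ takes $O(2^{(L-\ell)/2}pN_\ell)$ operations.*

**Remark 1.** Suppose that $h_0\lesssim1/p$, so that $N_\ell\eqsim2^{-d(L-\ell)}N_L$. With $\nu_\ell=1$, all smoother applications in a W-cycle then cost
$$O\Big(pN_L\sum_\ell2^{(3/2-d)(L-\ell)}\Big)=O(pN_L)$$
operations. The residuals cost $O(p^dN_L)$ with assembled matrices. Apart from the setup and the solves on level $0$, a cycle therefore costs as much as a bounded number of multiplications by $A_L$. Condition (10) leads to work of order $N_LL^3$ even for fixed $p$, see [17, Remark 1].

## 6. The V-cycle

The W-cycle tolerates the large penalty on coarse levels because it visits these levels often. The V-cycle does not, and the loss can be determined exactly.

**Theorem 8.** *Let $\tau\in(0,\tau^*]$.*

*(a) Under Assumptions 1–3, the V-cycle with the smoother (12) and $\nu_\ell=1$ satisfies*
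$$\frac1{1-q}\lesssim\tau^{-1}h_L^{-1/(2p+3)}.$$

*(b) Let $\Omega=(-1,1)\times(0,1)$ consist of two unit squares, parameterized by translations. Use uniform grids with $h_\ell=2^{-\ell}$, degree $p$ on the left and degree $p+1$ on the right. Then the V-cycle with either smoother and $\nu_\ell\le\bar\nu$ satisfies*
$$\frac1{1-q}\ge c_p\,\bar\nu^{-1}h_L^{-1/(2p+3)},$$
*where $c_p>0$ depends only on $p$ and $\sigma$.*

So no fixed number of smoothing steps makes the V-cycle uniformly convergent. The effect is hard to observe: $h_L^{-1/(2p+3)}<3$ whenever $p\ge2$ and $h_L\ge2^{-10}$.

## 7. Conclusions and outlook

For SIPG-coupled multi-patch discretizations, the W-cycle needs neither elliptic regularity nor additional smoothing on coarse levels. In two dimensions, the smoother of [17] loses exactly one factor of $p$. The smoother (12) removes the dependence on $p$ in two and three dimensions.

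For the smoother (8) in three dimensions, our lower and upper bounds are $p$ and $p^2$, and we do not know the true order. Our constants depend on the geometry functions, and we have not analyzed the hybrid smoother of [17], which is meant to reduce that dependence. The practical performance of (12) remains to be tested.

## Appendix

We start with an algebraic lemma. It is a form of the standard subspace correction identity, cf. [20, 19], and we claim no novelty for it.

If $A_\ell\le L_\ell$ on all levels, induction in (7) shows that $E_\ell$ is $A$-self-adjoint with $0\le E_\ell<I$. We put $\Phi_\ell(u):=((I-E_\ell)^{-1}u,u)_A$. Then $\Phi_\ell(u)\geq\|u\|_A^2$ and $\kappa=\max_u\Phi_L(u)/\|u\|_A^2$.

**Lemma 9.** *Let $A_\ell\le L_\ell$ and $u_\ell\in V_\ell$ for all $\ell$.*

*(a) For the W-cycle,*
$$\Phi_L(u_L)\lesssim\max_\ell\|u_\ell\|_A^2+\nu^{-1}\sum_{\ell=1}^L2^{\ell-L}\|u_\ell-u_{\ell-1}\|_{L_\ell}^2.$$
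*The same holds with any other level in place of $L$.*

*(b) For the V-cycle with $\nu_\ell=1$,*
$$\Phi_L(u_L)\lesssim\|u_L\|_A^2+\sum_{\ell=1}^L\Big(\|u_\ell-u_{\ell-1}\|_{L_\ell}^2+\sup_{v\in V_\ell}\frac{(u_\ell,v)_A^2}{\|v\|_{L_\ell}^2}\Big).$$

*(c) For each $u\in V_\ell$, $\ell\geq1$, there is $v\in V_{\ell-1}$ with $\|u-v\|_{L_\ell}^2\le4\nu_\ell\Phi_\ell(u)$. For the V-cycle, it also satisfies $\Phi_{\ell-1}(v)\le\Phi_\ell(u)$.*

*Proof.* Fix $\ell$, and write $S=S_\ell$ and $\|v\|_*^2:=((I-S^2)^{-1}v,v)_A$. For $t\in(0,1]$, the number $(1-(1-t)^{2\nu_\ell})^{-1}$ lies between $(2\nu_\ell t)^{-1}$ and $1+(2\nu_\ell t)^{-1}$. Together with $0\le S<I$, this gives
$$\frac{\|v\|_{L_\ell}^2}{2\nu_\ell}\le\|v\|_*^2\le\|v\|_A^2+\frac{\|v\|_{L_\ell}^2}{2\nu_\ell},\qquad\|(I-S)v\|_*^2\le((I-S)v,v)_A\le\|v\|_A^2.\tag{13}$$

For positive definite $B$ and surjective $\mathcal R$, one has $((\mathcal RB\mathcal R^*)^{-1}u,u)=\min_{\mathcal Rx=u}(B^{-1}x,x)$. We apply this to
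$$I-E_\ell=(I-S^2)+S(I-E_{\ell-1}^\mu)R_{\ell-1}S,$$
with $\mathcal R(w,v):=w+Sv$ on $V_\ell\times V_{\ell-1}$, and obtain
$$\Phi_\ell(u)=\min_{v\in V_{\ell-1}}\Big(\|u-Sv\|_*^2+((I-E_{\ell-1}^\mu)^{-1}v,v)_A\Big).\tag{14}$$
For the minimizer $v$, (13) yields
$$\Phi_\ell(u)\ge\|u-Sv\|_*^2+\|(I-S)v\|_*^2\ge\tfrac12\|u-v\|_*^2.$$
This estimate, (13) and (14) prove (c).

Now put $r_\ell(u):=\Phi_\ell(u)-\|u\|_A^2$, so that $r_0=0$. Expanding the squares shows
$$\|u-Sv\|_*^2+\|v\|_A^2=\|v-Su\|_*^2+\|u\|_A^2.$$
Moreover, $t^\mu/(1-t^\mu)\le\mu^{-1}t/(1-t)$ on $[0,1)$. Hence (14) and (13) give
$$r_\ell(u_\ell)\le\mu^{-1}r_{\ell-1}(u_{\ell-1})+2\|u_\ell-u_{\ell-1}\|_*^2+2((I-S)u_\ell,u_\ell)_A.$$
Iterating and using (13) proves (a). It also proves (b), since for $\nu_\ell=1$ the quantity $((I-S)u_\ell,u_\ell)_A$ equals the supremum in (b). ∎

Next, we recall some univariate facts. Let $\mathbb S$ be one of the univariate spline spaces on level $\ell$, let $p'$ be its degree, and let $h=h_\ell$.

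By [12, Theorem 1], the $L_2$-projection $P$ onto splines of degree $s$ and maximum smoothness, with knot spans at most $h$, satisfies $\|g-Pg\|\le(h/\pi)^r\|g^{(r)}\|$ for $r\le s+1$. We take $s=p'-1$ and define $\Pi g\in\mathbb S$ by $(\Pi g)(0)=g(0)$ and $(\Pi g)'=Pg'$, as in [15]. The error $e=g-\Pi g$ vanishes at both end points. If $E'=e$, then $\|e\|^2=-(e',E-PE)\le(h/\pi)\|e'\|\|e\|$. Therefore
$$\|(\Pi g)'\|\le\|g'\|,\qquad\|e\|\le\frac h\pi\|e'\|\le\Big(\frac h\pi\Big)^r\|g^{(r)}\|\qquad(1\le r\le p+1).\tag{15}$$
We write $\Pi_\ell$ for the patchwise tensor product of these projectors. The restriction of $\Pi_\ell w$ to a piece is the lower-dimensional projection of the restriction of $w$. In particular, $\Pi_\ell$ preserves vertex values and the Dirichlet condition.

Let $\mathbb S^0\subset\mathbb S$ consist of the splines whose derivatives of orders $0,\dots,p'-1$ vanish at both end points. Its codimension is at most $2p'$, and
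$$\|g'\|^2\le\Lambda\|g\|^2\qquad\text{for all }g\in\mathbb S^0,\tag{16}$$
cf. [18]. Indeed, integration by parts shows that $\|g^{(i+1)}\|/\|g^{(i)}\|$ is non-decreasing for $0\le i<p'$. The last quotient is at most $\Lambda^{1/2}$ because $g^{(p'-1)}$ is piecewise linear.

**Lemma 10.** *Let $v\in V_\ell$. If $c(F)=2$, then $\|v\|_F^2\lesssim(\log p)\|v\|_{X_\ell}^2$. If $c(F)=3$, then $\|v\|_F^2\lesssim p^2h_\ell^{-1}\|v\|_{X_\ell}^2$.*

*Proof.* On an element $e$ at a vertex, Nikolskii's inequality gives
$$\|v_k\|_{L_\infty(e)}\lesssim(p^2/h_\ell)^{d/s}\|v_k\|_{L_s(e)}$$
uniformly in $s\ge2$. For $d=2$, take $s=2+\log p$ and use the scaled Sobolev inequality
$$\|v_k\|_{L_s(e)}\lesssim s^{1/2}h_\ell^{2/s}\big(|v_k|_{H^1(e)}+h_\ell^{-1}\|v_k\|_{L_2(e)}\big).$$
For vertices in three dimensions, take $s=6$ and use the embedding of $H^1$ into $L_6$. For edges in three dimensions, integrate the two-dimensional estimate along the edge. ∎

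To bound the smoother (8), we set $\eta:=h_\ell/p$, $\omega_1:=1$, $\omega_2:=\omega_3:=2^{L-\ell}p$, and
$$\mathcal B_\ell(v):=\|v\|_{X_\ell}^2+\sum_{c(F)\ge1}\Big(\omega_c\eta^{c-2}\|v\|_F^2+\eta^c\|\nabla_Fv\|_F^2\Big).$$

**Lemma 11.** *For $\tau\le\tau^*$, the smoother (8) satisfies $A_\ell\le L_\ell$ and*
$$\eta^{-1}\|v\|_\partial^2\lesssim\tau\|v\|_{L_\ell}^2\lesssim\delta^{-1}\mathcal B_\ell(v)\qquad(v\in V_\ell).\tag{17}$$
*For $d=2$,*
$$\mathcal B_\ell(v)\lesssim p\|v\|_{X_\ell}^2+2^{L-\ell}p\sum_{c(F)=2}\|v\|_F^2.\tag{18}$$
*For $d=3$, we have $\mathcal B_L(v)\lesssim p^2\|v\|_{X_L}^2$.*

*Proof.* Split $v=\sum_Tv_T$ according to the groups, so that $\tau\|v\|_{L_\ell}^2=\sum_T\|v_T\|_{L_{\ell,T}}^2$. Only boundedly many $v_T$ are non-zero on each patch. Thus (6) and (9) give $\|v\|_A^2\lesssim\tau\|v\|_{L_\ell}^2$, which determines $\tau^*$.

For a piece $F$, let $\mathcal E_Fv$ be, on each patch, the part of the B-spline expansion that belongs to $\overline F$. It is the product of $v_k|_F$ and $c$ univariate boundary B-splines. These have the form $\psi(t)=(1-t/h')_+^{p'}$, where $h'$ is the first knot span, so $\|\psi\|^2\eqsim\eta$ and $\|\psi'\|^2\eqsim\eta^{-1}$. For $c\ge1$, it follows that
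$$|\mathcal E_Fv|_1^2\eqsim\eta^{c-2}\|v\|_F^2+\eta^c\|\nabla_Fv\|_F^2,\qquad h_\ell^{-2}\|\mathcal E_Fv\|^2\lesssim\eta^{c-2}\|v\|_F^2.$$
For a side $F$, the function $\mathcal E_Fv$ is on each patch a sum of boundedly many $v_T$ with exact local solvers. This gives the first inequality in (17).

Conversely, by inclusion and exclusion, $v_T$ is on each patch a signed sum of the $\mathcal E_Fv$ for which $G_k(F)\subset\overline T$. Here $\mathcal E_{\widehat\Omega}v=v$. Therefore
$$\sum_T\big(|v_T|_1^2+h_\ell^{-2}\|v_T\|^2\big)\lesssim\mathcal B_\ell(v).$$

It remains to bound the jumps. Interior components have none. For $c(F)\ge2$, the trace of $\mathcal E_Fv$ on a side is either zero or the product of $v_k|_{F'}$ and $c(F')-1$ functions $\psi$, with $F'\subset\overline F$. Since $\rho\eta=\sigma\omega_2$,
$$\rho\sum_{c(T)\ge2}\|[v_T]\|^2\lesssim\rho\sum_{c(F)\ge2}\eta^{c-1}\|v\|_F^2\lesssim\mathcal B_\ell(v).$$
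If $T$ is an interface, then $v_T$ jumps only across $T$, where $[v_T]=[v]-\sum_{T'\subset\partial T}[v_{T'}]$. Hence $\sum_T\|v_T\|_{X_\ell}^2\lesssim\mathcal B_\ell(v)$, and (6) and (9) complete (17).

Finally, (3) gives $\eta^{-1}\|v\|_\partial^2\lesssim p\|v\|_{X_\ell}^2$. Estimate (4) gives $\eta^c\|\nabla_Fv\|_F^2\lesssim p^c|v|_1^2$, and this term occurs only for $c\le d-1$. This proves (18). For $d=3$ and $\ell=L$, Lemma 10 bounds the remaining edge and vertex terms by multiples of $p\log p\,\|v\|_{X_L}^2$ and $p^2\|v\|_{X_L}^2$, respectively. ∎

We now introduce the auxiliary spaces. Let $\mathcal C_n:=\operatorname{span}\{\cos(i\pi t):0\le i\le n\}$. This space is invariant under $t\mapsto1-t$, and $\|g^{(r)}\|\le(\pi n)^r\|g\|$ for its elements. By the discrete cosine transform, the values at the nodes $i/n$, $0\le i\le n$, are coordinates on $\mathcal C_n$, and $\|g\|^2\eqsim n^{-1}\sum_ig(i/n)^2$.

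Consequently, if all $w_k$ lie in $\mathcal C_n^{\otimes d}$, then for every piece $F$ and $|\alpha|\le2$,
$$\|\partial^\alpha w\|_F\lesssim n^{|\alpha|+c/2}\|w\|,\qquad\|w\|_F^2\eqsim n^{c-d}\sum_k\sum_{\text{nodes }x\in\overline F}w_k(x)^2.\tag{19}$$
Let $W_n$ be the space of those $w$ that are also continuous and vanish on $\partial\Omega$. By Assumption 1, the nodes of adjacent patches coincide. So $w\in W_n$ if and only if its nodal values agree between patches and vanish on $\partial\Omega$.

**Lemma 12.** *Let $u\in V_L$ and $\bar\jmath:=\lfloor-\log_2h_L\rfloor$. There are a continuous, patchwise multilinear $u_*\in V_0$ and functions $w_j\in W_{2^j}$, $0\le j\le\bar\jmath$, with the following property. Put $u^\circ:=u-u_*$, $w_j:=0$ for $j<0$, and*
$$a_j:=2^j\|u^\circ-w_j\|+2^{-j}|w_j|_2+2^{-j/2}\|\nabla w_j\|_\partial.$$
*Then*
$$|u_*|_1^2+\max_j|w_j|_1^2+\sum_{-\infty<j\le\bar\jmath}a_j^2\lesssim\|u\|_Q^2.$$

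*Proof.* Let $\mathcal P_j$ be the patchwise $L_2$-projection onto $\mathcal C_{2^j}^{\otimes d}$. The cosine series of a function in $H^1(\widehat\Omega)$ converges in $H^1$ and is orthogonal there. Thus $|\mathcal P_ju|_1\le|u|_1$, and the numbers $\alpha_i:=2^i\|(\mathcal P_i-\mathcal P_{i-1})u\|$ satisfy $\sum_{i\ge1}\alpha_i^2\lesssim|u|_1^2$. By (19),
$$2^j\|u-\mathcal P_ju\|+2^{j/2}\|u-\mathcal P_ju\|_\partial\lesssim\sum_{i>j}2^{(j-i)/2}\alpha_i=:\alpha_j',$$
and Young's convolution inequality gives $\sum_{j\geq0}(\alpha_j')^2\lesssim|u|_1^2$.

Define $\mathcal Q_ju\in W_{2^j}$ by averaging the nodal values of $\mathcal P_ju$ over the adjacent patches and setting those on $\partial\Omega$ to zero. The change at a node is bounded by the jumps of $\mathcal P_ju$ at that node and its values there on boundary sides. Since $u$ vanishes on $\partial\Omega$, (19) gives
$$2^j\|\mathcal Q_ju-\mathcal P_ju\|\lesssim2^{j/2}\big(\|[u]\|+\|u-\mathcal P_ju\|_\partial\big).$$
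We sum the squares, using $\sum_{j\le\bar\jmath}2^j\lesssim\rho$. Applying (19) also to $\mathcal Q_ju-\mathcal P_ju$, we obtain
$$\sum_{j=0}^{\bar\jmath}4^j\|u-\mathcal Q_ju\|^2+\max_{0\le j\le\bar\jmath}|\mathcal Q_ju|_1^2\lesssim\|u\|_Q^2.\tag{20}$$

Let $u_*$ be patchwise multilinear with the vertex values of $\mathcal Q_0u$. It is continuous and lies in $V_0$. Let $\bar u$ be the patchwise mean of $u$. Multilinear interpolation is bounded on $\mathcal C_1^{\otimes d}$ and reproduces constants. Hence (20) and Poincaré's inequality give
$$|u_*|_1+\|u_*-\bar u\|\lesssim\|\mathcal Q_0u-\bar u\|\lesssim\|u\|_Q.$$
It follows that $\|u^\circ\|+\|u^\circ\|_Q\lesssim\|u\|_Q$.

Set $w_j:=\mathcal Q_ju^\circ$ for $j\ge0$. Estimate (20), applied to $u^\circ$, bounds $|w_j|_1$ and the first term of $a_j$. The indices $j<0$ contribute a geometric series. In particular,
$$\gamma_i:=2^i\|w_i-w_{i-1}\|\qquad\text{satisfies}\qquad\sum_{i\le\bar\jmath}\gamma_i^2\lesssim\|u\|_Q^2.\tag{21}$$
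By telescoping and (19), the other two terms of $a_j$ are bounded by a multiple of $\sum_{i\le j}2^{(i-j)/2}\gamma_i$. Young's inequality finishes the proof. ∎

For the next lemma, we use the scaled norm
$$\|v\|_{(n)}^2:=\sum_Fn^{-c}\big(n^2\|v\|_F^2+\|\nabla_Fv\|_F^2\big),$$
where $F$ runs over all pieces of $\widehat\Omega$, including the interior. By (19), $\|w\|_{(n)}\lesssim n\|w\|$ on $W_n$.

**Lemma 13.** *Let $w\in W_n$ and $nh_\ell\le1$. Then $\Pi_\ell w\in V_\ell$, and*
$$n\|\Pi_\ell w\|+|\Pi_\ell w|_1\lesssim n\|w\|,\qquad\|w-\Pi_\ell w\|_{(n)}\lesssim n^{-1}|w|_2,$$
$$\|[\Pi_\ell w]\|^2\lesssim(nh_\ell)^{2p+2}\,n^{-3}|w|_2^2.$$

*Proof.* For $g\in\mathcal C_n$, (15) gives
$$\|\Pi g\|\le2\|g\|,\qquad\|(\Pi g)'\|\le\pi n\|g\|,$$
$$\|g-\Pi g\|\le(nh_\ell)^{p+1}n^{-2}\|g''\|,\qquad\|(g-\Pi g)'\|\le n^{-1}\|g''\|.$$
The first two bounds, applied in each variable, prove the first claim.

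On a piece $F$, the error $e=w-\Pi_\ell w$ equals $\sum_i\Pi^{(1)}\cdots\Pi^{(i-1)}(I-\Pi^{(i)})w|_F$, where $i$ runs over the directions along $F$. Since $\partial_i^2w_k\in\mathcal C_n^{\otimes d}$, (19) gives $\|\partial_i^2w\|_F\lesssim n^{c/2}|w|_2$. Applying the univariate bounds variable by variable, we find
$$\|e\|_F\lesssim(nh_\ell)^{p+1}n^{c/2-2}|w|_2,\qquad\|\nabla_Fe\|_F\lesssim n^{c/2-1}|w|_2.$$
Both remaining claims follow, because $[\Pi_\ell w]=-[e]$. ∎

We can now construct the multilevel decomposition for the W-cycle. On each level, the frequency is kept slightly below the resolution of the grid.

**Lemma 14.** *For each $u\in V_L$, there are $u_\ell\in V_\ell$, $0\le\ell<L$, such that*
$$\|u_\ell\|_Q\lesssim\|u\|_Q,\qquad\|u-u_\ell\|_{X_{\ell+1}}^2\lesssim2^{L-\ell}\|u\|_Q^2,\tag{22}$$
*and such that the increments $v_\ell:=u_\ell-u_{\ell-1}$ satisfy*
$$\sum_{\ell=1}^{L-1}2^{\ell-L}\Big(\|v_\ell\|_{X_\ell}^2+p^{-1}\mathcal B_\ell(v_\ell)\Big)\lesssim\|u\|_Q^2.\tag{23}$$

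*Proof.* Let $j_\ell$ be the largest integer for which $n_\ell:=2^{j_\ell}$ satisfies
$$n_\ell h_\ell\le2^{-1-(L-\ell)/(2p+1)}.$$
Then $j_\ell\le\bar\jmath$ and $j_\ell-j_{\ell-1}\in\{1,2\}$. Moreover,
$$(n_\ell h_\ell)^{-2}\lesssim2^{L-\ell},\qquad\rho h_\ell(n_\ell h_\ell)^{2p+1}\le\sigma p^22^{-2p-1}\le\sigma.\tag{24}$$
With the functions of Lemma 12, set
$$u_\ell:=u_*+\Pi_\ell w_{j_\ell},\qquad e_\ell:=w_{j_\ell}-\Pi_\ell w_{j_\ell}.$$
If $j_\ell<0$, then $e_\ell=0$. In all cases, Lemma 13 and (24) give
$$\|e_\ell\|_{(n_\ell)}^2+\rho\|[e_\ell]\|^2\lesssim a_{j_\ell}^2.$$
Since $u_\ell=u_*+w_{j_\ell}-e_\ell$, the first estimate in (22) follows from Lemma 12. The second follows from the first, from (24), and from
$$\|u-u_\ell\|\le\|u^\circ-w_{j_\ell}\|+\|e_\ell\|\lesssim n_\ell^{-1}a_{j_\ell}.$$

Next, $v_\ell=(w_{j_\ell}-w_{j_{\ell-1}})-e_\ell+e_{\ell-1}$. The first term is zero or lies in $W_{n_\ell}$. As $n_\ell\eqsim n_{\ell-1}$, we get
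$$\|v_\ell\|_{(n_\ell)}^2+\rho\|[v_\ell]\|^2\lesssim a_{j_\ell}^2+a_{j_{\ell-1}}^2=:b_\ell^2.$$
By (24), $\|v_\ell\|_{X_\ell}^2\lesssim2^{L-\ell}b_\ell^2$. Since $n_\ell\eta\le1$, the other terms of $\mathcal B_\ell(v_\ell)$ satisfy
$$\omega_c\eta^{c-2}\|v_\ell\|_F^2\lesssim\omega_c(n_\ell\eta)^{c-2}b_\ell^2\lesssim2^{L-\ell}p\,b_\ell^2,\qquad\eta^c\|\nabla_Fv_\ell\|_F^2\lesssim b_\ell^2.$$
For $c=1$, we have used $(n_\ell\eta)^{-1}=p(n_\ell h_\ell)^{-1}$ and (24). The indices $j_\ell$ are distinct, so $\sum_\ell b_\ell^2\lesssim\|u\|_Q^2$. This proves (23). ∎

For $d=2$, Lemmas 10, 11 and 14 already give Theorem 4 with $p\log p$ in place of $p$. The next lemma removes the logarithm by moving the vertex values to coarser levels.

**Lemma 15.** *Let $d=2$, $p\ge16$, $m:=\lfloor\log_4p\rfloor-1$ and $\ell':=\max\{L-m,0\}$. For each $z\in V_L$, there is $y\in V_{\ell'}$ with*
$$\|y\|_{X_L}^2+\sum_{c(F)=2}\Big(\|z-y\|_F^2+m^{-1}\|y\|_F^2\Big)\lesssim\|z\|_{X_L}^2.$$

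*Proof.* Put $h:=h_{\ell'}$. Then $h_L\le h\le2^mh_L$, $4^m\le p/4$ and $m\eqsim\log p$.

*Step 1: univariate functions.* The Laguerre functions $\varphi_i(t)=e^{-t/2}\mathrm L_i(t)$ are orthonormal on $(0,\infty)$. They satisfy $\varphi_i(0)=1$ and $\varphi_i'=-\frac12\varphi_i-\sum_{k<i}\varphi_k$. For an integer $1\le b\le p/4$, define
$$f_b(t):=\frac1b\sum_{i<b}\varphi_i(t/h),\qquad\text{so that}\qquad f_b'(t)=-\frac1h\sum_{i<b}\frac{b-i-\frac12}b\,\varphi_i(t/h).$$
Thus $f_b(0)=1$, and for $b\le b'$,
$$(f_b,f_{b'})_{L_2(0,\infty)}=h/b',\qquad0\le(f_b',f_{b'}')_{L_2(0,\infty)}\le b/h.\tag{25}$$
On $\operatorname{span}\{\varphi_i:i<b\}$, differentiation equals $-\Psi(\Sigma)$. Here $\Psi(s):=\frac12+\frac s{1-s}$, and $\Sigma$ is the shift $\varphi_i\mapsto\varphi_{i-1}$, $\varphi_0\mapsto0$. The Taylor coefficients of $\Psi^r$ are non-negative and $\Psi(1/3)=1$, so the first $b$ of them sum to at most $3^b$. Since $\Sigma^b=0$ and $\|\Sigma\|\le1$, we obtain
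$$\|f_b^{(r)}\|\le3^{p/4}h^{1/2-r}\qquad\text{for all }r\ge0.$$
Let $g_b(t):=(1-t)f_b(t)$ on $(0,1)$. Then $\|g_b^{(p+1)}\|\le(p+2)3^{p/4}h^{-p-1/2}$. Because $3^{1/4}/\pi<1/2$, (15) on level $\ell'$ and (25) give
$$\|g_b-\Pi g_b\|+h\|(g_b-\Pi g_b)'\|\lesssim2^{-p}h^{1/2},\qquad\|g_b\|+h\|g_b'\|\lesssim(ph)^{1/2}.\tag{26}$$

*Step 2: a cut-off function.* With $b_i:=2^{m+i}$, let $\chi_0:=m^{-1}\sum_{i=1}^mf_{b_i}\otimes f_{b_i}$. By (25), on the quadrant $(0,\infty)^2$,
$$|\chi_0|_{H^1}^2\le\frac2{m^2}\sum_{i,i'}2^{-|i-i'|}\le\frac6m,\qquad\|\chi_0\|_{L_2}\le\frac1m\sum_i\frac h{b_i}\le\frac{h_L}m.$$
Up to constants, the same bounds hold on $\widehat\Omega$ for
$$\chi:=(1-x_1)(1-x_2)\chi_0=\frac1m\sum_{i=1}^mg_{b_i}\otimes g_{b_i}.$$
This function is symmetric, equals $1$ at the origin, and vanishes on the two opposite sides.

For a vertex $x\notin\partial\Omega$, place a copy of $\chi$ in every patch at $x$. The resulting function $\chi_x$ is continuous, vanishes on $\partial\Omega$, and satisfies $\|\chi_x\|_{X_L}^2\lesssim1/m$. By (26),
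$$\|\chi_x-\Pi_{\ell'}\chi_x\|_{X_L}^2\lesssim4^{-p}\big(p+p\,h^2h_L^{-2}+\rho h\big)\lesssim4^{-p}p^3\lesssim1/m.$$

*Step 3: the correction.* Let $\zeta_x$ be the value of $z$ at $x$ in one adjacent patch, and put $y:=\sum_{x\notin\partial\Omega}\zeta_x\Pi_{\ell'}\chi_x$. Lemma 10 gives $\sum_x\zeta_x^2\lesssim m\|z\|_{X_L}^2$. This bounds the vertex values of $y$. Since at most four summands are non-zero on a patch, it also gives $\|y\|_{X_L}\lesssim\|z\|_{X_L}$.

Each vertex value of $z-y$, including those on $\partial\Omega$, is a sum of boundedly many values of $\pm[z]$ at end points of interfaces. On an interface $I$, with $\epsilon:=h_L/p^2$,
$$|[z](x)|^2\lesssim\epsilon^{-1}\|[z]\|_{L_2(I)}^2+\epsilon\|[z]'\|_{L_2(I)}^2.$$
By (4), the sum of the right-hand sides is $\lesssim\|z\|_Q^2$. ∎

We are ready to prove the results of Sections 4–6.

*Proof of Theorem 4.* Let $u\in V_L$, take $u_0,\dots,u_{L-1}$ from Lemma 14, and put $z:=u-u_{L-1}$. By (22), $\|z\|_{X_L}\lesssim\|u\|_Q$.

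If $d=3$, or if $d=2$ and $p<16$, Lemmas 10 and 11 give $\mathcal B_L(z)\lesssim p^{d-1}\|u\|_Q^2$. The claim then follows from Lemma 9(a) with $u_L:=u$, together with (17), (22) and (23).

Let $d=2$ and $p\ge16$. Take $y$ from Lemma 15 and define
$$u_L':=u,\qquad u_\ell':=u_\ell+\Big(1-\frac{L-\ell}m\Big)_+y\qquad(0\le\ell<L).$$
Then $u_\ell'\in V_\ell$ and $\|u_\ell'\|_Q\lesssim\|u\|_Q$. The increment $u_\ell'-u_{\ell-1}'$ equals $z-y+y/m$ for $\ell=L$. It equals $v_\ell+y/m$ for $L-m<\ell<L$, and $v_\ell$ otherwise. By (18) and Lemma 15,
$$\mathcal B_L(z-y)\lesssim p\|u\|_Q^2,\qquad2^{\ell-L}\mathcal B_\ell(y/m)\lesssim\frac pm\|u\|_Q^2.$$
The second term occurs on at most $m$ levels. With (23), we obtain
$$\sum_{\ell=1}^L2^{\ell-L}\mathcal B_\ell(u_\ell'-u_{\ell-1}')\lesssim p\|u\|_Q^2.$$
Lemma 9(a) and (17) finish the proof. ∎

*Proof of Corollary 5.* The proof of [17, Theorem 4] establishes the two-grid estimate $\|S_\ell(I-R_{\ell-1})S_\ell\|_A\le\nu_\ell^*/\nu_\ell$. Put $\varepsilon:=Cp(\log p)^4/(\tau\delta\nu)$ with $C\ge1$ as in (10). Let $x_k:=\|E_{L-k}\|_A$, and $x_k:=0$ for $k>L$. Since $(1+k)^2\le4^k$, (7) gives
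$$x_k\le8^k\varepsilon+x_{k+1}^2.\tag{27}$$

For $u\in V_\ell$ with $\ell=L-k\geq1$, apply Lemma 9(a) on level $\ell$ to $u_0,\dots,u_{\ell-1},u$, with the $u_i$ from Lemma 14. By (18), Lemma 10 and (22),
$$\mathcal B_\ell(u-u_{\ell-1})\lesssim4^kp\log p\,\|u\|_Q^2.$$
By (23), the weighted sum over the lower levels is $\lesssim2^kp\|u\|_Q^2$. Hence $1/(1-x_k)\lesssim1+8^k\varepsilon$. So there is a constant $q_0<1$ such that $x_k\le q_0$ whenever $8^k\varepsilon\le1$.

Choose $i\ge1$ with $q_0^i\le1/32$, and put $\xi:=8^{-i}/(32i)$. If $8^k\varepsilon\le\xi$, then $i$ steps of (27) give $x_k\le i8^{k+i}\varepsilon+q_0^i\le1/16$. If $\varepsilon>\xi$, the claim is trivial. Otherwise, let $k_0$ be the largest $k$ with $8^k\varepsilon\le\xi$. For $k<k_0$, we have $x_k\le8^k\varepsilon+x_{k+1}/16$. Therefore
$$q=x_0\le2\varepsilon+8^{-k_0}\le(2+8/\xi)\varepsilon.\qquad∎$$

*Proof of Theorem 6.* Let $\mathbb S$ be a tangential space of level $L$ on the matching interface, with degree $p'$ and $n$ knot spans. Then $n\ge1/h_L>4p'$. The space $\mathbb S^0$ has dimension at least $n-p'$, which exceeds the dimension $n/2+p'$ of the corresponding space on level $L-1$. So some $g\in\mathbb S^0\setminus\{0\}$ is $L_2$-orthogonal to the coarse space. For $d=3$, multiply $g$ by a non-zero element of $\mathbb S^0$ in the second tangential direction.

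On each of the two adjacent patches, let $t$ be the normal parameter, and set $u:=g\cdot\Pi(1-t/h_L)_+$. Set $u:=0$ elsewhere. Then $u\in V_L$ is continuous, and (15) and (16) give $\|u\|_A^2\lesssim h_L^{-1}\|g\|^2$.

By orthogonality, $\|u-v\|_\partial\ge\|g\|$ for every $v\in V_{L-1}$. Lemma 9(c) and (17) now give
$$\tau\nu_L\Phi_L(u)\gtrsim ph_L^{-1}\|g\|^2\gtrsim p\|u\|_A^2.\qquad∎$$

*Proof of Theorem 7.* The definition of $\widetilde{\mathsf K}$ gives $\|v\|_{D_\ell}^2\eqsim|v|_1^2+h_\ell^{-2}\|v\|^2$. For a univariate spline $g$,
$$g(0)^2+g(1)^2\le2h_\ell\big(\|g'\|^2+2h_\ell^{-2}\|g\|^2\big)\le3h_\ell\|g\|_{\widetilde{\mathsf K}}^2.$$
Hence $J_\ell\le6h_\ell D_\ell$, and the spectrum of $D_\ell^{-1}Y_\ell$ lies in $[1,\beta_\ell]$. Since $\mathrm T_m(1+x)\ge1+m^2x$ for $x\geq0$, we have $|1-t\phi_\ell(t)|\le1/3$ on that interval. Therefore
$$\tau\|v\|_{L_\ell}^2\eqsim\|v\|_{Y_\ell}^2\eqsim\|v\|_{X_\ell}^2.\tag{28}$$
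In particular, $A_\ell\le L_\ell$ for $\tau\le\tau^*$. The convergence estimate follows from Lemma 9(a) with $u_L:=u$, together with (22), (23) and (28).

We turn to the cost. Let $\bar n:=p+h_\ell^{-1}$, so that $N_\ell\eqsim K\bar n^d$. By (16) and the min-max principle, $r\le2C_0p$. Stack $Z_0,\mathsf u_1^\top,\dots,\mathsf u_r^\top$ into one matrix. It has $O(\bar n)$ rows and, as $\mathsf M$ is banded, can be applied in $O(p\bar n)$ operations. Formula (11) amounts to applying the Kronecker product of these matrices, a diagonal scaling, and the Kronecker product of the matrices $(I,\mathsf u_1,\dots,\mathsf u_r)$. So $D_\ell^{-1}$ costs $O(pN_\ell)$.

Write $J_\ell=\Gamma^\top J_\Gamma\Gamma$, where $\Gamma$ extracts the coefficients on each side of each patch. The blocks of $J_\Gamma$ are Kronecker products of univariate mass matrices, possibly between different spaces, with $O(p)$ entries per row. Each block costs $O(p\bar n^{d-1})$.

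The same bound holds for the block of $\Gamma D_\ell^{-1}\Gamma^\top$ that links two sides of a patch:

- If the sides are parallel or equal, the normal factors in (11) reduce to scalars. The sum over their index can be precomputed, which leaves an expression of the same form in $d-1$ directions.
- Otherwise, the two normal factors reduce to $O(p)$ precomputed row vectors and $O(p)$ precomputed column vectors. Applying them costs $O(p\bar n^{d-1})$. In between, one multiplies by $O(\bar n^{d-2})$ weight matrices of size $O(p)\times O(p)$. For $d=3$, the third direction is treated as in $D_\ell^{-1}$, at cost $O(p^2\bar n)$.

For a right-hand side $b$, all Chebyshev iterates have the form $x=D_\ell^{-1}(\alpha b+\Gamma^\top g)$ with a scalar $\alpha$. Indeed,
$$D_\ell^{-1}Y_\ell x=x+\rho D_\ell^{-1}\Gamma^\top J_\Gamma\big(\alpha\,\Gamma D_\ell^{-1}b+\Gamma D_\ell^{-1}\Gamma^\top g\big).$$
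It suffices to update $(\alpha,g)$. This takes two applications of $D_\ell^{-1}$ in total, and $m_\ell\lesssim2^{(L-\ell)/2}p$ steps of cost $O(Kp\bar n^{d-1})$. Since $p\le\bar n$, the claim follows. ∎

*Proof of Theorem 8(a).* Let $s\ge0$ be the smallest integer with $2^{s(2p+3)}\ge\rho$. Then $2^s\lesssim h_L^{-1/(2p+3)}$. Let $u\in V_L$, and use the notation of Lemma 12. For $\ell<L$, write $j:=\bar\jmath-(L-\ell)$, so that $j\ge0$ and $1/2<2^jh_\ell\le1$.

Let $z_j\in W_{2^j}$ have the values of $w_j-w_{j-s}$ at the nodes on patch boundaries, and vanish at all other nodes. By (19),
$$2^j\|z_j\|\lesssim2^{j/2}\|w_j-w_{j-s}\|_\partial\lesssim\sum_{j-s<i\le j}2^{(j-i)/2}\gamma_i.$$
Young's inequality and (21) give $\sum_j4^j\|z_j\|^2\lesssim2^s\|u\|_Q^2$. Define
$$u_L:=u,\qquad u_\ell:=u_*+\Pi_\ell(w_j-z_j),\qquad e_\ell:=u_*+w_j-u_\ell.$$
Lemma 13 yields $|e_\ell|_1+h_\ell^{-1}\|e_\ell\|\lesssim a_j+2^j\|z_j\|$.

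On patch boundaries, $w_j-z_j$ coincides with $w_{j-s}$, so $[e_\ell]=-[\Pi_\ell w_{j-s}]$. This jump vanishes if $j<s$. Otherwise, Lemma 13 gives
$$\rho\|[e_\ell]\|^2\lesssim\rho\,2^{-s(2p+2)}2^{s-j}a_{j-s}^2\le2^sa_{j-s}^2.$$
Altogether,
$$\sum_{\ell<L}\|e_\ell\|_{X_\ell}^2\lesssim2^s\|u\|_Q^2.\tag{29}$$
For $1\le\ell<L$, we have $u_\ell-u_{\ell-1}=(w_j-w_{j-1})-e_\ell+e_{\ell-1}$ and $\|w_j-w_{j-1}\|_{X_\ell}\lesssim\gamma_j$. Also, $u-u_{L-1}=(u^\circ-w_{\bar\jmath-1})+e_{L-1}$. So (28), (29) and Lemma 12 give
$$\sum_{\ell=1}^L\|u_\ell-u_{\ell-1}\|_{L_\ell}^2\lesssim\tau^{-1}2^s\|u\|_Q^2.$$

It remains to bound the suprema in Lemma 9(b). The one for $\ell=L$ is at most $\|u\|_A^2$. Let $\ell<L$, $v\in V_\ell$ and $w:=u_*+w_j$. By Assumption 2, the pulled-back diffusion coefficients are Lipschitz continuous. Integration by parts on $\widehat\Omega$ and (3) give
$$\Big|\sum_k(\nabla w,\nabla v)_{L_2(\Omega_k)}\Big|\lesssim(|w|_1+|w|_2)\|v\|+\|\nabla w\|_\partial\|v\|_\partial\lesssim\big(h_\ell^{1/2}\|u\|_Q+a_j\big)\|v\|_{X_\ell}.$$
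Here we used $|u_*|_2+\|\nabla u_*\|_\partial\lesssim|u_*|_1$, which holds for multilinear functions.

We have $u_\ell=w-e_\ell$ and $[u_\ell]=-[e_\ell]$. So the rest of the volume term in $(u_\ell,v)_A$, the penalty term and $(u_\ell,v)_B$ are all $\lesssim\|e_\ell\|_Q\|v\|_Q$. Finally, (4) gives
$$|(v,u_\ell)_B|\lesssim2^{(\ell-L)/2}\|v\|_Q|u_\ell|_1\lesssim2^{(\ell-L)/2}\|v\|_Q\big(\|u\|_Q+\|e_\ell\|_Q\big).$$
By (28), the supremum on level $\ell$ is therefore
$$\lesssim(h_\ell+2^{\ell-L})\|u\|_Q^2+a_j^2+\|e_\ell\|_Q^2.$$
These terms sum to $\lesssim2^s\|u\|_Q^2$, and Lemma 9(b) proves the claim. ∎

*Proof of Theorem 8(b).* In this proof, constants may depend on $p$. Let $g(x_2):=x_2^p(1-x_2)$, and let $\Delta>0$ be its $L_2$-distance from the polynomials of degree $p$. Define $u\in V_L$ as $(1-x_1)g(x_2)$ on the right patch and $(1+x_1)(\Pi g)(x_2)$ on the left one. By (15), $\|u\|_A\lesssim1$.

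Starting from $u_L:=u$, Lemma 9(c) gives functions $u_\ell\in V_\ell$ with
$$\|u_\ell\|_A^2\le\Phi_\ell(u_\ell)\lesssim\kappa,\qquad\|u_\ell-u_{\ell-1}\|_{L_\ell}^2\lesssim\bar\nu\kappa.$$
Both smoothers satisfy $\|v\|_\partial^2\lesssim h_\ell\|v\|_{L_\ell}^2$, by (17) or by (3) and (28). Let $g_\ell$ be the trace of $u_\ell$ on the interface from the right. Summing a geometric series, we obtain
$$\|g-g_\ell\|\le C_1(\bar\nu\kappa h_\ell)^{1/2}.$$

If the right-hand side exceeds $\Delta/2$ for all $\ell\le L$, then $\bar\nu\kappa\gtrsim h_L^{-1}$ and we are done. Otherwise, take the smallest $\ell$ for which it does not. Then $h_\ell\gtrsim(\bar\nu\kappa)^{-1}$, and $g_\ell$ has distance at least $\Delta/2$ from the polynomials of degree $p$. By Taylor's formula, $\|g_\ell^{(p+1)}\|\ge\Delta/2$.

The trace of $u_\ell$ from the left has degree $p$ on each element of the same grid. An elementwise inverse inequality and $\rho\|[u_\ell]\|^2\lesssim\kappa$ therefore give
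$$1\lesssim\|g_\ell^{(p+1)}\|^2\lesssim h_\ell^{-2p-2}\|[u_\ell]\|^2\lesssim(\bar\nu\kappa)^{2p+2}\kappa h_L\le(\bar\nu\kappa)^{2p+3}h_L.\qquad∎$$

## References

1. M. Adams, M. Brezina, J. Hu, R. Tuminaro, *Parallel multigrid smoothing: polynomial versus Gauss–Seidel*, J. Comput. Phys. 188 (2003).
2. P. F. Antonietti, M. Sarti, M. Verani, *Multigrid algorithms for hp-discontinuous Galerkin discretizations of elliptic problems*, SIAM J. Numer. Anal. 53 (2015).
3. D. N. Arnold, *An interior penalty finite element method with discontinuous elements*, SIAM J. Numer. Anal. 19 (1982).
4. I. Babuška, A. Craig, J. Mandel, J. Pitkäranta, *Efficient preconditioning for the p-version finite element method in two dimensions*, SIAM J. Numer. Anal. 28 (1991).
5. J. H. Bramble, J. E. Pasciak, J. Wang, J. Xu, *Convergence estimates for multigrid algorithms without regularity assumptions*, Math. Comp. 57 (1991).
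6. J. Gopalakrishnan, G. Kanschat, *A multilevel discontinuous Galerkin method*, Numer. Math. 95 (2003).
7. C. Hofreither, S. Takacs, *Robust multigrid for isogeometric analysis based on stable splittings of spline spaces*, SIAM J. Numer. Anal. 55 (2017); arXiv:1607.05035.
8. T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs, *Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement*, Comput. Methods Appl. Mech. Engrg. 194 (2005).
9. O. A. Karakashian, F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal. 41 (2003).
10. U. Langer, I. Toulopoulos, *Analysis of multipatch discontinuous Galerkin IgA approximations to elliptic boundary value problems*, Comput. Vis. Sci. 17 (2015).
11. M. Montardini, G. Sangalli, R. Schneckenleitner, S. Takacs, M. Tani, *A IETI-DP method for discontinuous Galerkin discretizations in Isogeometric Analysis with inexact local solvers*, arXiv:2206.08416.
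12. E. Sande, C. Manni, H. Speleers, *Sharp error estimates for spline approximation: explicit constants, n-widths, and eigenfunction convergence*, Math. Models Methods Appl. Sci. 29 (2019); numbering as in arXiv:1810.13418.
13. G. Sangalli, M. Tani, *Isogeometric preconditioners based on fast solvers for the Sylvester equation*, SIAM J. Sci. Comput. 38 (2016).
14. R. Schneckenleitner, S. Takacs, *Convergence theory for IETI-DP solvers for discontinuous Galerkin Isogeometric Analysis that is explicit in h and p*, Comput. Methods Appl. Math. 22 (2022); arXiv:2005.09546.
15. S. Takacs, *Robust approximation error estimates and multigrid solvers for isogeometric multi-patch discretizations*, Math. Models Methods Appl. Sci. 28 (2018); arXiv:1709.05375.
16. S. Takacs, *A quasi-robust discretization error estimate for discontinuous Galerkin Isogeometric Analysis*, arXiv:1901.03263.
17. S. Takacs, *Fast multigrid solvers for conforming and non-conforming multi-patch Isogeometric Analysis*, arXiv:1902.01818.
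18. S. Takacs, T. Takacs, *Approximation error estimates and inverse inequalities for B-splines of maximum smoothness*, Math. Models Methods Appl. Sci. 26 (2016).
19. P. S. Vassilevski, *Multilevel Block Factorization Preconditioners*, Springer, 2008.
20. J. Xu, L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. 15 (2002).
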